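\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\vb}{\mathbf{b}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Learned Geometry in Implicit Graph Diffusion:\\ Depth Separation, Simulation, and Expressivity}}
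\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit graph neural networks replace a deep stack of message-passing layers by one equilibrium equation, and recent models learn the geometry of this equation from data.
However, it has remained unclear whether a learned geometry can do anything that a few more layers with a simpler geometry cannot.
Locality arguments do not apply, because every implicit layer sees the whole graph.
We prove that implicit layers form an infinite hierarchy with the largest possible gaps in depth.
A layer whose fixed-point iteration contracts by $K/(K+1)$ can always be replaced, up to error $\eps$, by $O(K\log(1/\eps))$ explicit layers.
We show that this depth is also necessary to imitate a learned edge metric with fixed spectral filters, a sheaf diffusion of rank $2r^2+2$ with learned diffusions of rank $r$, or a nonlinear equilibrium with linear ones, at any width and with any node-wise nonlinearities.
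For the power to distinguish nodes, the hierarchy is strict at every rank.
The vertex metric is the exception: on every graph it can be simulated by $O(\log^3K\,\log(K/\eps))$ fixed PageRank layers.
Finally, $k$ linear implicit layers distinguish exactly the nodes distinguished by homomorphism counts from rooted trees whose branches have Strahler number at most $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Graph neural networks (GNNs) propagate information either explicitly or implicitly.
An explicit layer exchanges one round of messages between neighbors.
An implicit layer returns the solution of an equation posed on the whole graph \citep{scarselli,gu}.
In many models this equation is linear, and the models differ in how much of its operator is learned.
APPNP and EIGNN \citep{appnp,eignn} keep the geometry of the input graph.
CGS and linear GRAND \citep{cgs,grand} compute a scalar weight for each edge from the features.
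The DIGNN model of \citet{fu} learns a metric on the vertices as well as on the edges.
Sheaf models \citep{bodnar,bourgerie} attach learned matrices to the edges.

Each step in this sequence is motivated by the limited adaptability of the previous one.
Yet layers are used in networks, together with many channels and nonlinear maps, and such a network might rebuild a rich geometry from a poor one.
The relevant question is therefore quantitative: \textit{how many layers of a simpler kind is one layer with a learned geometry worth?}
The usual depth lower bounds for GNNs rely on a bounded receptive field, so they say nothing about implicit layers.

There is a natural baseline.
Say that an implicit layer has \textit{horizon} $K$ if its fixed-point iteration contracts by the factor $K/(K+1)$.
Unrolling the iteration gives error $\eps$ with about $K\log(1/\eps)$ explicit layers.
One might expect global implicit layers of a simpler kind to act as preconditioners and reduce this number.
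Our main theorem shows that, in the worst case, they gain only a constant factor.
The proof builds gadgets in which every diffusion of the simpler kind cancels exactly, while the richer diffusion passes almost without loss.
For learned diffusions, the cancellation must hold for all choices of their weights at once. We obtain it from anticommuting matrices.

The vertex metric behaves in the opposite way.
Although it defines a linear equation, a nonlinear network with fixed filters can solve that equation in depth polylogarithmic in $K$.
Table~\ref{tab:main} collects the results.

\begin{table}[htp]
\centering
\caption{Worst-case depth needed to approximate one layer of horizon $K$ within $\eps$ at every node. Constants in the third row depend on $r$.}\label{tab:main}
\begin{tabular}{lll}
\toprule
Target layer & Available implicit layers & Depth \\
\midrule
Learned vertex metric & Fixed metric & $O(\log^3K\,\log(K/\eps))$ \\
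Learned edge metric & Fixed metric & $\Theta(K\log(1/\eps))$ \\
Sheaf diffusion of rank $2r^2+2$ & Learned, rank $r$ & $\Theta(K\log(1/\eps))$ \\
Nonlinear equilibrium & Learned, any rank & $\Theta(K\log(1/\eps))$ \\
\bottomrule
\end{tabular}
\end{table}

The contributions of this paper are the following:
\begin{itemize}
\item We prove optimal depth separations between fixed, scalar, matrix-valued and nonlinear implicit layers (Theorem~\ref{thm:main}).
\item We show that one layer of rank $r+1$ can distinguish nodes that require linearly many layers of rank $r$ (Theorem~\ref{thm:strict}).
\item We simulate a learned vertex metric in polylogarithmic depth, with one network for all graphs (Theorem~\ref{thm:vertex}).
\item We determine exactly which nodes $k$ linear implicit layers can distinguish (Theorem~\ref{thm:strahler}).
\end{itemize}
Complete proofs are given in Appendix~\ref{app:proofs}.

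\section{Related Work}\label{sec:related}
This section covers the closest results. Appendix~\ref{app:related} credits the sources of our techniques.

\textbf{Learned geometry in graph diffusion.}
\citet{fu} study convergence, generalization and over-smoothing for a layer with learned metrics, and compare learned and fixed metrics experimentally.
\citet{bodnar} show that richer sheaves linearly separate more classes in the infinite-time limit of a diffusion, and \citet{lopez} study the same limit for complex weights.
These results concern a single diffusion.
Our lower bounds hold against deep nonlinear networks that learn a new geometry in every layer.

\textbf{Expressivity of GNNs.}
Message passing has the distinguishing power of color refinement \citep{xu,morris}, which is that of homomorphism counts from trees \citep{dvorak,dell}.
Related characterizations are known for spectral invariants \citep{gai} and for aggregation over colored walks \citep{cerny}.
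\citet{loukas} proves trade-offs between depth and width for explicit networks.
On sequences, \citet{cirone} compare diagonal and dense linear recurrences, and \citet{gonzalez} bound the number of linear solves used by Newton's method to evaluate a nonlinear recurrence.
To our knowledge, no tight depth separation between classes of implicit graph layers was previously known.

\section{Preliminaries and Background}\label{sec:pre}
We consider finite undirected graphs with $n$ nodes, symmetric weights $A_{ij}\ge0$ and degrees $D_i=\sum_jA_{ij}>0$.
The random walk matrix is $\mP=\diag(D)^{-1}\mA$.
Node $i$ has a feature vector $x_i$, which includes its degree, and a state $h_i$, which initially equals $x_i$.
We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Inequalities between vectors are entrywise.

\subsection{Explicit and linear implicit layers}

\begin{definition}[Explicit Layer]
An explicit layer replaces $h_i$ by a function of $h_i$ and of the multiset of pairs $(A_{ij},h_j)$ over the neighbors $j$ of $i$.
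\end{definition}

\begin{definition}[Linear Implicit Layer]\label{def:layer}
A \textit{head of rank $r$} consists of functions $M_0,M$ with values in $\R^{r\times r}$, a function $b$ with values in $\R^r$, and a polynomial $\psi$.
It returns $\psi(\mM)\vb$, where $\vb_i=b(h_i)$ and
\begin{equation}\label{eq:head}
(\mM Z)_i=M_0(h_i)Z_i+\sum_jA_{ij}M(h_i,h_j)Z_j .
\end{equation}
The polynomial may depend on the whole graph and on all states.
The head has a \textit{fixed metric} if the matrices in (\ref{eq:head}) depend only on the degrees $D_i,D_j$.
A linear implicit layer evaluates finitely many heads and replaces $h_i$ by a function of $h_i$ and of their outputs at $i$.
\end{definition}

A \textit{fixed-metric network} is a sequence of explicit layers and linear implicit layers whose heads have a fixed metric.
In a \textit{rank-$r$ network} the heads have rank at most $r$, and in an \textit{arbitrary-rank network} they are unrestricted.
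The functions in a layer are shared by all nodes and are otherwise arbitrary.
The number of heads and the dimension of the states are not bounded.

\begin{remark}[Covered architectures]
By the Cayley--Hamilton theorem, a head can return the equilibrium $(\mI-\mM)^{-1}\vb$ or the heat flow $e^{t\mM}\vb$.
Spectral filters, APPNP and EIGNN have a fixed metric.
After one explicit layer for normalization, DIGNN, CGS and linear GRAND have rank one, however many channels they use.
\end{remark}

\subsection{Dirichlet layers and their horizon}

\begin{definition}[Dirichlet Layer]
A Dirichlet layer of rank $R$ returns the minimizer $Z$ of
\begin{equation}\label{eq:energy}
\sum_{\{i,j\}}w_{ij}\|F_{ij}Z_i-F_{ji}Z_j\|^2+\mu\sum_i\chi_i\|Z_i-X_i\|^2 ,
\end{equation}
where the first sum is over edges and $\mu>0$.
The sources $X_i\in[-1,1]^R$ and the \textit{vertex metric} $\chi_i>0$ are functions of $x_i$.
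The \textit{edge metric} is $w_{ij}=A_{ij}w(x_i,x_j)$ for a symmetric function $w\ge0$, and the matrices $F_{ij}$ are functions of $(x_i,x_j)$.
\end{definition}

For $R=1$ and $F_{ij}=1$ this is the layer of \citet{fu}, with their edge metric and diffusion strength merged into $w_{ij}$.
In general, the first sum is a sheaf Dirichlet energy \citep{bodnar}.

\begin{definition}[Horizon]
An implicit layer has horizon $K$ if its output has entries in $[-1,1]$ and is the fixed point of an explicit update that contracts the supremum norm by the factor $K/(K+1)$.
\end{definition}

Starting from zero, $\lceil(K+1)\ln(1/\eps)\rceil$ explicit layers approximate such a layer within $\eps$.

\begin{remark}[Horizon of a Dirichlet layer]\label{rem:horizon}
The minimizer of (\ref{eq:energy}) solves $Z=X-\frac1\mu\Delta Z$, where $(\Delta Z)_i=\chi_i^{-1}\sum_jw_{ij}F_{ij}^\top(F_{ij}Z_i-F_{ji}Z_j)$.
Suppose that each $F_{ij}$ selects one coordinate and that $\sum_jw_{ij}\le\chi_i$.
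Then $\mI-\Delta$ is a stochastic matrix on (node, channel) pairs.
Since $Z=((\mI-\Delta)Z+\mu X)/(1+\mu)$, the layer has horizon $1/\mu$.
\end{remark}

\section{Depth Separation: A Hierarchy of Implicit Layers}\label{sec:sep}

\subsection{Optimal separations}

\begin{theorem}[Depth Separation]\label{thm:main}
Consider any one of the following pairs of a target type and a network class:
\begin{enumerate}
\item[(i)] a Dirichlet layer with $R=1$, $F_{ij}=1$ and $\chi_i=D_i$, and fixed-metric networks;
\item[(ii)] a Dirichlet layer of rank $2r^2+2$ with $\chi_i=D_i$, and rank-$r$ networks, where $r\ge1$;
\item[(iii)] a scalar implicit layer with minimum and maximum aggregation, and arbitrary-rank networks.
\end{enumerate}
For every $K\ge1$ there is a target of that type, with horizon $K$, such that the following holds.
For every $T\ge0$ there is a graph with features on which every $T$-layer network of that class has error at least
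\begin{equation}\label{eq:lower}
\tfrac12\exp\big(-C(T+1)/K\big)
\end{equation}
at some node. Here $C=32$ in (i), $C=288(r^2+1)^3$ in (ii), and $C=3$ in (iii).
\end{theorem}

Combining (\ref{eq:lower}) with the unrolled iteration gives the last three rows of Table~\ref{tab:main}.

\begin{corollary}[Unrolling Is Optimal]
Let $0<\eps\le1/4$. In each case, the least depth $T$ at which the network class approximates the target within $\eps$ on all graphs satisfies
\[
\frac KC\ln\frac1{2\eps}-1\le T\le\Big\lceil(K+1)\ln\frac1\eps\Big\rceil .
\]
\end{corollary}

For example, stacking DIGNN or attention-diffusion layers saves at most a constant factor over message passing when the target is a single sheaf diffusion of rank four.
Applying (ii) repeatedly gives infinitely many levels.

\begin{remark}[Unweighted graphs]\label{rem:unweighted}
The graphs in (iii) are unweighted and have degree at most four.
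Those in (i) and (ii) have geometrically growing weights.
The proof also gives (\ref{eq:lower}) with $\sqrt K$ in place of $K$ on unweighted graphs with $O_r(T+K)$ nodes.
This is optimal up to a factor $\log n$: on unweighted graphs, Chebyshev iteration reaches error $\eps$ in $O_r(\sqrt K\log(n/\eps))$ explicit layers.
\end{remark}

\subsection{Strictness at every rank}
A network \textit{distinguishes} two nodes if it gives them different final states.
For this notion, one extra dimension is enough to open a linear gap.

\begin{theorem}[Strict Rank Hierarchy]\label{thm:strict}
For all $r,T\ge1$ there is an unweighted graph with features and $O_r(T)$ nodes, two of which are distinguished by one head $(\mI-\mM)^{-1}\vb$ of rank $r+1$ and by no $T$-layer rank-$r$ network.
\end{theorem}

\subsection{Networks with node identifiers}
The preceding results use nodes with equal features.
The advantage of a learned edge metric persists when all nodes have identifiers, unless the width grows with the graph.

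\begin{proposition}[Separation with Identifiers]\label{prop:ids}
For all $K\ge1$ and integers $T,W\ge1$ there are a graph with $O(WT^3)$ nodes carrying distinct identifiers, and a scalar Dirichlet layer on it with $\chi_i=D_i$ and horizon $K$, with the following property.
Take any $T$-layer fixed-metric network whose functions are continuous, whose polynomials do not depend on the sources, and whose heads have total rank at most $W$ in each layer.
For some sources, its error is at least $\frac12\exp(-4(T+1)/K)$.
\end{proposition}

\section{Simulation: Removing the Vertex Metric}\label{sec:sim}
We now keep the edge metric $w_{ij}=A_{ij}$ and learn only the vertex metric of a scalar layer.
With $\nu_i=\mu\chi_i/D_i$, the equilibrium equation is
\begin{equation}\label{eq:vertex}
\big(\mI-\mP+\diag(\nu)\big)Z=\diag(\nu)X .
\end{equation}
If $\nu_i\in[1/K,K]$, the layer has horizon $K$.
Preconditioning by a constant vertex metric leaves a condition number that can be polynomial in $K$.

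\begin{theorem}[Simulation of a Learned Vertex Metric]\label{thm:vertex}
For all $K\ge2$ and $\eps\in(0,1)$ there is a fixed-metric network of depth $O(\log^3K\,\log(K/\eps))$ and state dimension $O(\log K)$ with the following property.
On every graph, and for all inputs $\nu_i\in[1/K,K]$ and $X_i\in[-1,1]$, it returns the solution of (\ref{eq:vertex}) within $\eps$ at every node.
Its heads apply $\mP$ and $O(\log K)$ PageRank filters $((1+t)\mI-\mP)^{-1}$.
Its node-wise maps use only constants, addition, multiplication and ReLU.
\end{theorem}

The network splits its residual into parts, each with its own diffusion time.
It tries to advance each part by that time, after overestimating by at most a logarithmic factor how much the vertex metric absorbs.
What passes is given a longer time in the next round, and what is held back is given a shorter one.
The proof works for every stochastic matrix $\mP$, and hence for directed graphs too.

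A logarithmic dependence on the accuracy cannot be avoided.

\begin{proposition}[Lower Bound for the Vertex Metric]\label{prop:vertex}
For every $T$ there is an instance of (\ref{eq:vertex}) with $\nu_i\in\{1,3\}$ on which every $T$-layer fixed-metric network has error at least $\frac12\,58^{-(T+1)}$.
\end{proposition}

\section{Expressivity: Depth as Strahler Number}\label{sec:expr}
It remains to describe what linear implicit layers can do when their rank is unrestricted.
Let $\mathsf T$ be a rooted tree in which each vertex $v$ is labeled by a real function $f_v$ of the features. Define
\[
\hom(\mathsf T)_i=\sum_{\varphi}\prod_vf_v(x_{\varphi(v)})\prod_{\{u,v\}\in E(\mathsf T)}A_{\varphi(u)\varphi(v)},
\]
where $\varphi$ ranges over maps from $\mathsf T$ to the nodes that send the root to $i$.

\begin{definition}[Strahler Number and Order]
A single vertex has Strahler number $1$ and order $0$.
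The \textit{order} of any other rooted tree is the largest Strahler number $s$ of a subtree at a child of the root.
Its \textit{Strahler number} is $s+1$ if two such subtrees attain $s$, and $s$ otherwise.
\end{definition}

\begin{theorem}[Distinguishing Power]\label{thm:strahler}
Two nodes of a graph are distinguished by some sequence of $k$ linear implicit layers if and only if $\hom(\mathsf T)$ takes different values on them for some tree $\mathsf T$ of order at most $k$.
\end{theorem}

\begin{remark}[Comparison with infinite depth]
A tree of order $k$ has at least $2^k$ vertices.
Hence $\lfloor\log_2s\rfloor$ implicit layers account for all trees with $s$ vertices, whereas explicit layers are limited by the height of the tree.
Nevertheless, the graphs in Theorem~\ref{thm:main}(iii) have $10T+12$ nodes, and two of their nodes are distinguished by message passing but by no $T$ linear implicit layers.
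Reaching the power of infinitely deep message passing can thus take $\Omega(n)$ such layers.
\end{remark}

\section{Conclusion}
Learned edge metrics, higher-rank sheaves and nonlinear equilibria each provide something that simpler implicit layers cannot reproduce, in the worst case, substantially faster than message passing.
A learned vertex metric can instead be exchanged for polylogarithmic depth.
In terms of expressivity, the two metrics in the framework of \citet{fu} therefore play very different roles.

\clearpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Related Work and Discussion}\label{app:related}

\textbf{Lower bounds.}
The cancellation in our first gadget is a graph version of Aharonov--Bohm caging \citep{vidal}.
The second gadget uses the Jordan--Wigner matrices, whose sum is a signed hypercube as in \citet{huang}, and the classical evaluation of the Capelli polynomial on matrix units \citep{rowen}.
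A polynomial identity alone would cancel only walks of one length. The gadget must cancel all walks of an undirected graph, including those that backtrack.
The third gadget is that of \citet{cfi}, used as a one-way switch as in \citet{grohe}.
Our use of the Borsuk--Ulam theorem follows \citet{devore}.

\textbf{Upper bounds.}
Solving an irregular problem with a solver for a regular one goes back to the capacitance matrix method \citep{buzbee}.
Our simulation keeps a nonnegative residual, as in \citet{acl}, and increases violated coordinates multiplicatively, as in \citet{luby}.
Its adaptive time steps resemble the walk on spheres \citep{muller}.
The link between repeated linear solves and the Strahler number is known for Newton's method on formal series \citep{esparza}.
Theorem~\ref{thm:strahler} combines that idea with algebras of homomorphism counts \citep{grs}.

\textbf{Limitations.}
Our results concern representation in the worst case. They do not address training, and we report no experiments.
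Theorems~\ref{thm:main} and~\ref{thm:strict} assume deterministic networks without added node identifiers, and Proposition~\ref{prop:ids} allows identifiers only for the first separation.
The rank gadget is very large as a function of $r$.
We do not know whether $2r^2+2$ can be replaced by $r+1$ in Theorem~\ref{thm:main}(ii), or which power of $\log K$ is needed in Theorem~\ref{thm:vertex}.

\section{Theorems and Proofs}\label{app:proofs}
We use the following standard maximum principle.
A matrix with nonpositive off-diagonal entries and positive row sums has an entrywise nonnegative inverse, and the inverse is positive if the matrix is irreducible.

\subsection{Theorems and proofs in Section~\ref{sec:sep}}

\subsubsection{Chains of gadgets and two lemmas}
A \textit{gadget} is a graph with a left port $\{\mathsf l_+,\mathsf l_-\}$, a right port $\{\mathsf r_+,\mathsf r_-\}$, and interior nodes divided into types.
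There are no edges between port nodes.
The partition into the two ports and the types is equitable: nodes in the same part have equally many neighbors in each part.

The \textit{chain} of length $\ell$ consists of $\ell$ copies, with copy $k$ placed between ports $k-1$ and $k$.
The edges of copy $k$ have weight $\lambda^k$, where $\lambda\in\{1,2\}$.
A \textit{class} is a port, or the set of nodes of one type in one copy.
The feature of a node consists of its class, its degree and its source.
The sources are zero, except that the two nodes of port $\ell$ carry $+1$ and $-1$ in their first channel.
Leaves may be attached to these two nodes.

A function on the nodes is \textit{$k$-uniform} if it is constant on each class in copies $1,\dots,k$, including ports $0,\dots,k$.
The features are $(\ell-1)$-uniform.

Let $\mM$ be the operator of a head for $k$-uniform states, where $1\le k<\ell$.
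Given a vector $z$ and a small real $t$, let $Y$ equal $\sigma z$ at the node $\mathsf r_\sigma$ of copy $k$, vanish on and to the left of port $k-1$, and solve $Y=t\mM Y$ in the interior of copy $k$.
This solution is unique for small $t$.
The gadget is \textit{opaque} to a kind of head if $\mM Y$ vanishes on port $k-1$ for all such heads, all $k$-uniform states, all $z$ and all small $t$.

\begin{lemma}[One Gadget per Layer]\label{lem:opaque}
If the gadget is opaque to all heads of a $T$-layer network and $\ell=T+1$, then the two nodes of port $0$ have the same final state.
\end{lemma}
\begin{proof}
It suffices to show that a layer maps $k$-uniform states to $(k-1)$-uniform states.
For explicit layers this follows from equitability.

For a head, let $Z=(\mI-t\mM)^{-1}\vb$ with $t$ small, and write its two values on port $k$ as $\bar z\pm z$.
On the set of nodes strictly to the left of port $k$, the function $Z$ is the unique solution of $Z=t\mM Z+\vb$ with these boundary values.
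By equitability, the solution $\bar Z$ with boundary values $\bar z,\bar z$ is constant on classes.
By opacity, $Y$ solves the homogeneous equation on the same set, with boundary values $\pm z$.
Hence $Z=\bar Z+Y$ there, and $Z$ is $(k-1)$-uniform.
This holds for all small $t$, so each Taylor coefficient $\mM^j\vb$ is $(k-1)$-uniform. Therefore so is $\psi(\mM)\vb$.
\end{proof}

\begin{lemma}[Transmission]\label{lem:path}
Let $m,\beta\ge1$ be integers, $B\ge1$ and $0<\mu\le1$.
Put $c_k=\lambda^{\lfloor k/\beta\rfloor}$ for $0\le k<m$, and $c_{-1}=c_m=0$.
Suppose that $0<d_k\le Bc_k$ for $k<m$, that $\mu d_m\ge c_{m-1}$, and that
\begin{equation}\label{eq:path}
\mu d_k(z_k-\mathbf 1_{k=m})=c_k(z_{k+1}-z_k)-c_{k-1}(z_k-z_{k-1}),\qquad 0\le k\le m .
\end{equation}
Then $z_0\ge\frac12e^{-2\beta B\mu m}$ if $\lambda=2$, and $z_0\ge\frac12e^{-2B\sqrt\mu\,m}$ if $\lambda=1$.
\end{lemma}
\begin{proof}
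All $z_k$ are positive by the maximum principle.
The last equation gives $(\mu d_m+c_{m-1})z_m\ge\mu d_m$, so $z_m\ge1/2$.
For $k<m$, summing (\ref{eq:path}) gives
\[
c_k(z_{k+1}-z_k)=\mu\sum_{j\le k}d_jz_j .
\]
Thus $z$ is increasing. Let $\eta_k=z_{k+1}/z_k-1$.

If $\lambda=2$, then $\sum_{j\le k}c_j\le2\beta c_k$, so $\eta_k\le2\beta B\mu$.

If $\lambda=1$, put $a=\sqrt{B\mu}$ and $\eta_{-1}=0$. Equation (\ref{eq:path}) gives $\eta_k\le a^2+\eta_{k-1}/(1+\eta_{k-1})$.
The number $\eta=a+a^2$ satisfies $\eta^2\ge a^2(1+\eta)$, which means $a^2+\eta/(1+\eta)\le\eta$.
By induction, $\eta_k\le\eta\le2B\sqrt\mu$.

In both cases we conclude from $z_0\ge z_m\exp(-\sum_{k<m}\eta_k)$.
\end{proof}

We apply Lemma~\ref{lem:path} as follows.
Our Dirichlet targets have $\mu=1/K$, $\chi_i=D_i$ and $w_{ij}\in\{0,A_{ij}\}$, and each $F_{ij}$ selects one channel.
By Remark~\ref{rem:horizon}, they have horizon $K$ on every graph.
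Call an edge \textit{active} if $w_{ij}\neq0$. An active edge joins two (node, channel) pairs.

The pairs met by active edges will be arranged in levels $0,\dots,m=\beta\ell$, with port $k$ at level $\beta k$, and each pair will have a sign.
Active edges will join pairs of equal sign in consecutive levels, with the same number of edges between any two consecutive levels.
Pairs in one level will have the same degree and the same number of active edges in each direction.

For such an arrangement, assign the value $\sigma z_k$ to pairs of sign $\sigma$ in level $k$, and zero to all other pairs.
The equilibrium equation then reduces to (\ref{eq:path}).
Up to a common factor, $c_k$ is the total active weight between levels $k$ and $k+1$, and $d_k$ is the total degree of level $k$.
To ensure $\mu d_m\ge c_{m-1}$, we give each node of port $\ell$ a further $\lceil K\rceil$ leaves per incident edge, attached by inactive edges of weight $\lambda^\ell$.
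For $\lambda=2$, the target therefore takes values $\pm z_0$ on port $0$, where
\begin{equation}\label{eq:signal}
z_0\ge\tfrac12\exp(-2\beta^2B\ell/K).
\end{equation}
For $\lambda=1$ the same bound holds with $\sqrt K$ in place of $K$, as stated in Remark~\ref{rem:unweighted}.

\subsubsection{Proof of Theorem~\ref{thm:main}}
\textbf{Theorem~\ref{thm:main}} (Depth Separation). \textit{In cases (i)--(iii), there is a target of horizon $K$ such that, on a suitable graph, every $T$-layer network of the given class has error at least $\frac12\exp(-C(T+1)/K)$.}

\begin{proof}
Take $\ell=T+1$.
In each case we give an opaque gadget and a target with values $\pm z_0$ on port $0$.
By Lemma~\ref{lem:opaque}, the network has error at least $z_0$ at one of these two nodes.

\medskip
\textbf{Case (i).}
The interior nodes are the four pairs $(\sigma,\tau)\in\{\pm1\}^2$.
The node $(\sigma,\tau)$ is adjacent to $\mathsf l_\sigma$ and $\mathsf r_\tau$, and its type is $\sigma\tau$.

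Reversing $\tau$ is an automorphism of the gadget that exchanges the right port nodes and fixes the left ones.
It preserves degrees, and hence the coefficients of a fixed-metric head.
By uniqueness, $Y(\sigma,-\tau)=-Y(\sigma,\tau)$.
The two contributions to $(\mM Y)(\mathsf l_\sigma)$ cancel, so the gadget is opaque.

The target activates exactly the edges at the nodes $(\sigma,\sigma)$, and such a node has sign $\sigma$.
Then (\ref{eq:signal}) holds with $\beta=2$ and $B=4$, which gives $C=32$.

\medskip
\textbf{Case (ii): the gadget.}
Let $N=r^2+1$. On the space with orthonormal basis $(e_S)_{S\subseteq[N]}$, define
\[
\gamma_ae_S=(-1)^{|\{c\in S\,:\,c>a\}|}\,e_{S\triangle\{a\}},\qquad a\in[N].
\]
These are symmetric signed permutation matrices with $\gamma_a^2=\mI$.
For $a<c$, toggling $c$ changes the sign produced by $\gamma_a$, whereas toggling $a$ does not change the sign produced by $\gamma_c$.
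Hence $\gamma_a\gamma_c=-\gamma_c\gamma_a$.

We add a counter with values in $[2N]$.
Let $U$ exchange the values $2c-1$ and $2c$ for all $c$, and let $W_a$ exchange only $2a$ and $2a+1$.
On $\R^{\mathcal I}$, where $\mathcal I=2^{[N]}\times[2N]$, define
\[
g_{2a-1}=\gamma_a\otimes U\quad(1\le a\le N),\qquad g_{2a}=\mI\otimes W_a\quad(1\le a<N).
\]
Each $g_s$ is a symmetric involution and permutes $\{\pm1\}^{\mathcal I}$.
Put $v_0=e_\emptyset\otimes e_1$ and $v_s=g_sv_{s-1}$.
Every $v_s$ is a basis vector, and the last one is $v_\ast=v_{2N-1}=e_{[N]}\otimes e_{2N}$.

The gadget has a \textit{core node} for each $\xi\in\{\pm1\}^{\mathcal I}$.
It is adjacent to the left port node of sign $\langle v_0,\xi\rangle$ and to the right port node of sign $\langle v_\ast,\xi\rangle$.
For each $\xi$ and each $s\in[2N-1]$, we add two nodes that form a path
\[
\xi\;-\;\mathsf p_{s,\xi}\;-\;\mathsf q_{s,\xi}\;-\;g_s\xi .
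\]
The types are the core, the $\mathsf p_s$ and the $\mathsf q_s$.
A core node has one neighbor in each port and one of each type $\mathsf p_s$ and $\mathsf q_s$, and each port node is adjacent to half of the core.
The partition is therefore equitable.

\medskip
\textbf{Case (ii): opacity.}
Consider a head of rank at most $r$.
For small $t$, the equations at $\mathsf p_{s,\xi}$ and $\mathsf q_{s,\xi}$ express these two values of $Y$ linearly through $Y(\xi)$ and $Y(g_s\xi)$, with coefficients independent of $\xi$.
Substitute them into the equation at $\xi$ and use $g_s^2=\mI$. With $g_0=\mI$, we obtain
\begin{equation}\label{eq:core}
Y(\xi)=\sum_{s=0}^{2N-1}\mB_sY(g_s\xi)+\langle v_\ast,\xi\rangle\,y ,
\end{equation}
for a vector $y$ and square matrices $\mB_s=O(t)$ of size at most $r$.
Expand (\ref{eq:core}) in a Neumann series.
The average of $\xi$ over the core neighbors of $\mathsf l_\sigma$ is $\sigma v_0$.
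Hence the average of $Y$ over these neighbors is $\sigma\sum_{j\ge0}\Theta_jy$, where
\begin{equation}\label{eq:theta}
\Theta_j=\sum_{s_1,\dots,s_j}\mB_{s_1}\cdots\mB_{s_j}\,\langle v_\ast,g_{s_j}\cdots g_{s_1}v_0\rangle .
\end{equation}
All these neighbors have the same state, so it suffices to prove that every $\Theta_j$ is zero.

Since $N>r^2$, there is a unit vector $u\in\R^N$ with $\sum_au_a\mB_{2a-1}=0$.
Choose an orthonormal basis $u^1,\dots,u^N$ of $\R^N$ with $u^N=u$, and set
\[
\gamma'_c=\sum_au^c_a\gamma_a,\qquad \mB'_c=\sum_au^c_a\mB_{2a-1}.
\]
The $\gamma'_c$ again anticommute and square to the identity.
Because $\mB'_N=0$,
\[
\sum_{a=1}^N\mB_{2a-1}\otimes\gamma_a=\sum_{c=1}^{N-1}\mB'_c\otimes\gamma'_c .
\]
Make this substitution at each of the $j$ positions in (\ref{eq:theta}).
Every resulting term contains a factor $\langle e_{[N]},\gamma'_{c_1}\cdots\gamma'_{c_i}e_\emptyset\rangle$ with all indices in $[N-1]$.
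By the relations above, such a product equals, up to sign, a product of at most $N-1$ of the $\gamma'_c$.
Each factor changes $|S|$ by one, so the product cannot lead from $\emptyset$ to $[N]$.
Thus $\Theta_j=0$.

\medskip
\textbf{Case (ii): the target.}
The target has channels $0,\dots,2N-1$, so its rank is $2r^2+2$.
All edges of the gadget are active, and nodes outside the core use channel $0$.
A core node uses channel $0$ toward the left port, channel $s-1$ toward $\mathsf p_s$, channel $s$ toward $\mathsf q_s$, and channel $2N-1$ toward the right port.

Give the pair $(\xi,s)$ the sign $\langle v_s,\xi\rangle$, and give $\mathsf p_{s,\xi}$ and $\mathsf q_{s,\xi}$ the sign $\langle v_{s-1},\xi\rangle$.
Since $\langle v_s,g_s\xi\rangle=\langle v_{s-1},\xi\rangle$, every active edge preserves the sign.
The levels within one copy are
\[
\text{left port},\ (\text{core},0),\ \mathsf p_1,\ \mathsf q_1,\ (\text{core},1),\ \dots,\ (\text{core},2N-1),\ \text{right port},
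\]
with $2^{|\mathcal I|}$ edges between consecutive levels.
Core nodes have $4N$ neighbors.
So (\ref{eq:signal}) holds with $\beta=6N-1$ and $B=4N$, and $2\beta^2B\le288N^3$.

\medskip
\textbf{Case (iii).}
Take $\lambda=1$ and attach no leaves. There are three types, $\mathsf a$, $\mathsf b$ and $\mathsf m$.
The nodes $\mathsf a_\sigma$ and $\mathsf b_\sigma$ are adjacent to $\mathsf r_\sigma$.
The node $\mathsf m_{\sigma,\tau}$ is adjacent to $\mathsf a_\sigma$, $\mathsf b_\tau$ and $\mathsf l_{\sigma\tau}$.

Reversing all subscripts of $\mathsf r,\mathsf a,\mathsf b,\mathsf m$ is an automorphism that fixes the left port nodes.
It preserves types, and hence the coefficients of any head.
Thus $Y(\mathsf m_{-\sigma,-\tau})=-Y(\mathsf m_{\sigma,\tau})$, and the gadget is opaque in every rank.

Let $\theta=K/(K+1)$. The target equals the source on port $\ell$.
At a node of type $\mathsf m$, it equals $\theta$ times the minimum over the neighbors to the right.
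At every other node, it equals $\theta$ times the maximum over the neighbors to the right.
These neighbors are recognized from their features, and on other graphs an empty aggregate is set to zero.
The update is a $\theta$-contraction.

Suppose that a right port has values $\pm z$ with $z>0$.
Then $\mathsf m_{+,+}$ has value $\theta^2z$ and the other three nodes of type $\mathsf m$ have value $-\theta^2z$.
The left port therefore has values $\pm\theta^3z$.
Hence $z_0=\theta^{3\ell}\ge e^{-3\ell/K}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:strict}}
\textbf{Theorem~\ref{thm:strict}} (Strict Rank Hierarchy). \textit{In some unweighted graph with $O_r(T)$ nodes, one head of rank $r+1$ distinguishes two nodes that no $T$-layer rank-$r$ network distinguishes.}

\begin{proof}
Use the chain of case (ii) with $\lambda=1$, $\ell=T+1$ and no leaves.
By Lemma~\ref{lem:opaque}, it remains to distinguish the nodes of port $0$ in rank $r+1$.

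Since $N\le(r+1)^2$, we can choose $N$ distinct pairs $(i_a,j_a)\in[r+1]^2$.
In terms of the standard basis of $\R^{r+1}$, define
\[
\mE_{2a-1}=e_{i_a}e_{j_a}^\top,\qquad \mE_{2a}=e_{j_a}e_{i_{a+1}}^\top .
\]
We say that $i$ \textit{reads} $j$ with the matrix $M(x_i,x_j)$.
A core node reads $\mathsf p_s$ with $t\mE_s$ and reads the right port with $e_{j_N}e_1^\top$.
A node of type $\mathsf p_s$ reads $\mathsf q_s$, and a node of type $\mathsf q_s$ reads the core, both with the identity.
The left port reads the core with $e_1e_{i_1}^\top$.
All other matrices are zero. The vector $\vb$ equals $\pm e_1$ on port $\ell$ and vanishes elsewhere.

At $t=0$ the operator $\mM$ is nilpotent, so $\mI-\mM$ is invertible for small $t$.
If a right port has values $\pm ze_1$, then (\ref{eq:core}) holds with $\mB_0=0$, $\mB_s=t\mE_s$ and $y=ze_{j_N}$.
The left port then has values $\pm\kappa ze_1$, where
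\[
\kappa=2^{|\mathcal I|-1}\sum_{j\ge0}e_{i_1}^\top\Theta_je_{j_N}.
\]

Each $g_s$ moves the counter by at most one, so $\Theta_j=0$ for $j<2N-1$.
For $j=2N-1$ the counter must increase at every step.
This forces $s_{2a}=2a$ and forces each $s_{2a-1}$ to be odd.
To reach $[N]$, the odd letters must use every $\gamma_a$ exactly once. Hence
\[
\Theta_{2N-1}=t^{2N-1}\sum_{\rho\in S_N}\sgn(\rho)\,\mE_{2\rho(1)-1}\mE_2\mE_{2\rho(2)-1}\cdots\mE_{2N-2}\mE_{2\rho(N)-1}.
\]
In $e_{i_1}^\top\Theta_{2N-1}e_{j_N}$, the term of $\rho$ is proportional to $\prod_ae_{i_a}^\top\mE_{2\rho(a)-1}e_{j_a}$.
Since the pairs are distinct, only the identity permutation contributes.
So $\kappa=2^{|\mathcal I|-1}t^{2N-1}+O(t^{2N})$, which is nonzero for small $t>0$.
The outputs on port $0$ are $\pm\kappa^\ell e_1$, and they differ.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:ids}}
\begin{proof}
Let $\ell=T+1$ and $\Gamma=TW(T+3)+1$.
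The nodes, which are their own identifiers, are the pairs $(k,j)$ with level $0\le k\le\ell+1$ and $j\in[\Gamma]$.
Join levels $k$ and $k+1$ completely, with weight $2^k$ for $k<\ell$ and weight $K2^\ell$ for $k=\ell$.
The source is $\zeta_j$ at $(\ell,j)$ and zero elsewhere.

Take $\mu=1/K$. Set $w=\Gamma A$ on the edges from $(k,j)$ to $(k+1,j)$ with $k<\ell$, and $w=0$ on all other edges.
The target has horizon $K$ by Remark~\ref{rem:horizon}, and it acts separately on $\Gamma$ paths.
By Lemma~\ref{lem:path} with $\beta=1$ and $B=2$, its value at $(0,j)$ is $z_0\zeta_j$ with $z_0\ge\frac12e^{-4\ell/K}$.

For each head of the network, record the sum of $\vb$ over each level.
This gives at most $\Gamma-1$ continuous real functions of $\zeta$.
By the Borsuk--Ulam theorem, a continuous map from the boundary of $[-1,1]^\Gamma$ to $\R^{\Gamma-1}$ takes equal values at some pair $\zeta,-\zeta$.
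Fix such a pair for the recorded sums.

Degrees are constant on levels, and consecutive levels are joined completely.
By induction on the power of $\mM$, the output of a fixed-metric head at node $i$ is therefore determined by $\vb_i$ and the level sums of $\vb$.
An explicit layer spreads a difference between states by at most one level.
So after $t$ layers, the states for $\zeta$ and $-\zeta$ agree on levels $0,\dots,\ell-1-t$.
The final outputs agree on level $0$, whereas the targets differ by $2z_0$ at a node with $|\zeta_j|=1$.
\end{proof}

\subsection{Theorems and proofs in Section~\ref{sec:sim}}

\subsubsection{Lemma~\ref{lem:attempt} and proof}
Let $\alpha=1/K$ and define
\[
\mL=(1+\alpha)\mI-\mP,\qquad \mV=\diag(\nu)-\alpha\mI,\qquad \mH=\mL+\mV .
\]
The diagonal entries of $\mV$ lie in $[0,K]$.
Put $t_j=2^{1-j}(K+1)$, and let $J=O(\log K)$ be the least integer with $t_J\le\alpha/2$.
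The network uses the filters $\mR_j=(\mL+t_j\mI)^{-1}\ge0$ for $j\in[J]$.

For the analysis only, fix a node $o$ and define the row vectors
\[
\pi=e_o^\top\big(\mL-\tfrac\alpha2\mI\big)^{-1},\qquad u_j=t_j\pi(\mH+t_j\mI)^{-1},\qquad \omega_j=\pi\mH(\mH+t_j\mI)^{-1}.
\]
We have $\pi\ge0$, $\pi\mathbf 1=2K$, and
\begin{equation}\label{eq:pi}
\pi\mH\ge\pi\mL=e_o^\top+\tfrac\alpha2\pi .
\end{equation}
By the maximum principle, it follows that
\begin{equation}\label{eq:facts}
u_j,\omega_j\ge0,\qquad u_j+\omega_j=\pi,\qquad u_j\mH=t_j\omega_j,\qquad \omega_J\ge\pi/2,\qquad e_o^\top\mH^{-1}\le\pi .
\end{equation}
For the fourth relation, note that $\pi(\mH+t_J\mI)\ge2t_J\pi$, so $u_J\le\pi/2$.

\begin{lemma}[One Diffusion Step]\label{lem:attempt}
Given $q\ge0$ and $j\in[J]$, compute $g=\mR_jq$, $p^0=2^{-j}\mV g$, and
\[
p^{k+1}=p^k+\min\Big(p^k,\ \big(\mV(g-\mR_jp^k)-p^k\big)_+\Big),\qquad 0\le k<j .
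\]
Let $d=(g-\mR_jp^j)_+$ and $s=q-(\mH+t_j\mI)d$.
Then $s\ge0$ and $\pi s\le(J+1)\,\omega_jq$.
\end{lemma}
\begin{proof}
Write $t=t_j$, $\mR=\mR_j$ and $p=p^j$. The vectors $p^k$ are nonnegative and nondecreasing in $k$.

We first show that $p\ge\mV(g-\mR p)$.
If a coordinate doubles in all $j$ steps, then $p=\mV g$ in that coordinate.
Otherwise, for some $k$, we have $p\ge p^{k+1}\ge\mV(g-\mR p^k)\ge\mV(g-\mR p)$ in that coordinate.

Next, $d\ge g-\mR p$, with equality wherever $d_i>0$.
Since the off-diagonal entries of $\mL$ are nonpositive, at such a node
\[
((\mL+t\mI)d)_i\le q_i-p_i\le q_i-(\mV d)_i .
\]
If $d_i=0$, then $((\mH+t\mI)d)_i\le0\le q_i$. Thus $s\ge0$.
Moreover, $\pi(\mL+t\mI)\ge0$ gives
\[
\pi s\le\pi q-\pi(\mL+t\mI)d\le\pi q-\pi(\mL+t\mI)(g-\mR p)=\pi p .
\]

It remains to bound $\pi p$.
Let $d^\star=(\mH+t\mI)^{-1}q\ge0$ and $p^\star=\mV d^\star$.
Then $d^\star=g-\mR p^\star$ and $\pi p^\star\le\pi\mH d^\star=\omega_jq$.
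From $\pi\mV\le K\pi$ and $\pi\mR\le\pi/t$, we obtain
\[
\pi\mV g=\pi p^\star+\pi\mV\mR p^\star\le(1+K/t)\,\pi p^\star\le2^j\pi p^\star .
\]
So $\pi p^0\le\pi p^\star$.

Now consider an increment $\delta=p^{k+1}-p^k$, with support $S$, and put $y=\mR(\delta-p^\star)$.
Since $\delta\le p^k$, on $S$ we have $\delta\le\mV(g-\mR p^k)\le\mV(g-\mR\delta)$.
Subtracting $p^\star=\mV(g-\mR p^\star)$ gives $\delta-p^\star\le-\mV y$ on $S$.
Outside $S$ we have $\delta-p^\star\le0$. Together, these say that
\[
\big(\mL+t\mI+\diag(\mathbf 1_S)\mV\big)y\le0 .
\]
By the maximum principle $y\le0$, and so $\pi(\delta-p^\star)=\pi(\mL+t\mI)y\le0$.
Summing over the $j$ increments yields $\pi p\le(j+1)\pi p^\star\le(J+1)\omega_jq$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:vertex}}
\textbf{Theorem~\ref{thm:vertex}} (Simulation of a Learned Vertex Metric). \textit{One fixed-metric network of depth $O(\log^3K\,\log(K/\eps))$ and state dimension $O(\log K)$ solves (\ref{eq:vertex}) within $\eps$ on all graphs, for all $\nu_i\in[1/K,K]$ and $X_i\in[-1,1]$.}

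\begin{proof}
We treat the positive and negative parts of $X$ separately.
It then suffices to approximate $\mH^{-1}f$ within $\eps/2$ when $0\le f\le K\mathbf 1$.

\textbf{1. The network.}
It maintains a vector $z$ and nonnegative vectors $q_0,\dots,q_J$ such that
\begin{equation}\label{eq:inv}
\mH z+\sum_{j=0}^Jq_j=f .
\end{equation}
Initially $q_0=f$ and all other vectors are zero.
One round processes all indices in parallel:
\begin{itemize}
\item Let $d_0=q_0/t_1$ and send $q_0-\mH d_0$ to index $1$. This vector is nonnegative, because the diagonal entries of $\mH$ are at most $t_1$.
\item For $j\ge1$, compute $d_j$ and $s_j$ from $q_j$ by Lemma~\ref{lem:attempt}. Send $t_jd_j$ to index $j^+=\min(j+1,J)$, and send $s_j$ to index $j-1$.
\end{itemize}
The new $q_j$ is the sum of the vectors sent to index $j$, and $z$ increases by $\sum_jd_j$.
This preserves (\ref{eq:inv}).
A round takes at most $J+3$ layers with $O(J)$ channels, and uses only the stated operations.

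\textbf{2. A potential function.}
For $0\le j\le J$, let
\[
\phi_j=j\pi+\sum_{k=1}^ju_k+2\sum_{k=j+1}^Ju_k .
\]
By (\ref{eq:pi}) and (\ref{eq:facts}), we have $0\le\phi_j\le2J\pi$, $\phi_j-\phi_{j-1}=\omega_j$, and
\begin{equation}\label{eq:phiH}
\phi_j\mH\ge\sum_{k\le j}t_k\omega_k+2\sum_{k>j}t_k\omega_k .
\end{equation}
For $j\ge1$, substituting $s_j=q_j-(\mH+t_j\mI)d_j$ gives
\begin{equation}\label{eq:drop}
\phi_jq_j-t_j\phi_{j^+}d_j-\phi_{j-1}s_j=\omega_jq_j+\big[\phi_{j-1}\mH-t_j(\phi_{j^+}-\phi_{j-1})\big]d_j\ge\omega_jq_j .
\end{equation}
Indeed, $t_j(\phi_{j^+}-\phi_{j-1})$ equals $t_j\omega_j+2t_{j+1}\omega_{j+1}$ for $j<J$, and $t_J\omega_J$ for $j=J$.
The bracket is therefore nonnegative by (\ref{eq:phiH}).
For index $0$, (\ref{eq:phiH}) gives
\begin{equation}\label{eq:drop0}
\phi_0q_0-\phi_1(q_0-\mH d_0)=-\omega_1q_0+\phi_1\mH q_0/t_1\ge0 .
\end{equation}
Define
\[
\Psi=\sum_{j=0}^J\big[\,2(J+1)\phi_j+(J-j)\pi\,\big]q_j,\qquad Q=\sum_{j=0}^J\pi q_j .
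\]
Then $0\le\Psi\le9J^2Q$.

\textbf{3. Each round lowers $\Psi$ by at least $Q$.}
We show that processing $q_j$ lowers $\Psi$ by at least $\pi q_j$.
The vectors sent from index $j$ have total $\pi$-weight $\pi q_j-\pi\mH d_j\le\pi q_j$.
\begin{itemize}
\item For $j=0$, the term $(J-j)\pi$ contributes a decrease of at least $\pi q_0$. By (\ref{eq:drop0}), the other term does not increase.
\item For $0<j<J$, the term $(J-j)\pi$ contributes a decrease of at least $\pi q_j-2\pi s_j$. By (\ref{eq:drop}) and Lemma~\ref{lem:attempt}, the other term decreases by at least $2(J+1)\omega_jq_j\ge2\pi s_j$.
\item For $j=J$, the total decrease is at least $2(J+1)\omega_Jq_J-\pi s_J\ge(J+1)\omega_Jq_J\ge\pi q_J$, by (\ref{eq:facts}).
\end{itemize}

\textbf{4. The error.}
Each round multiplies $\Psi$ by at most $1-1/(9J^2)$.
Also $Q\le\Psi$, since $\Psi$ remains nonnegative after a further round.
Initially $Q=\pi f\le2K^2$.
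After $m$ rounds, (\ref{eq:inv}) and (\ref{eq:facts}) give
\[
0\le(\mH^{-1}f-z)_o=e_o^\top\mH^{-1}\sum_jq_j\le Q\le18J^2K^2e^{-m/(9J^2)} .
\]
The network does not depend on $o$, so this bound holds at every node.
Taking $m=O(J^2\log(K/\eps))$ completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:vertex}}
\begin{proof}
Use the chain of case (i) with $\lambda=1$, $\ell=T+1$ and no leaves.
Set $\nu=3$ on the nodes $(\sigma,-\sigma)$ and $\nu=1$ elsewhere.
By symmetry, the solution has values $\pm z_k$ on port $k$.
In copy $k$ it equals $\sigma(z_{k-1}+z_k)/4$ at $(\sigma,\sigma)$, and $\sigma(z_{k-1}-z_k)/8$ at $(\sigma,-\sigma)$.
The equations at the ports become
\[
29z_0=z_1,\qquad 58z_k=z_{k-1}+z_{k+1}\quad(0<k<\ell),\qquad 29z_\ell=z_{\ell-1}+16 .
\]
By the maximum principle $z\ge0$. Hence $z_\ell\ge1/2$ and $z_k\ge z_{k+1}/58$, so $z_0\ge\frac12\,58^{-\ell}$.
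Lemma~\ref{lem:opaque} gives the claim.
\end{proof}

\subsection{Theorems and proofs in Section~\ref{sec:expr}}

\subsubsection{Proof of Theorem~\ref{thm:strahler}}
\textbf{Theorem~\ref{thm:strahler}} (Distinguishing Power). \textit{Sequences of $k$ linear implicit layers distinguish the same pairs of nodes as trees of order at most $k$.}

\begin{proof}
Let $\mathcal A_k$ be the span of $\hom(\mathsf T)$ over trees of order at most $k$.
It contains the constants. It is also closed under pointwise products, because gluing trees at their roots does not raise the largest order.
Hence $\mathcal A_k$ consists of all functions that are constant on the parts of some partition $\mathcal P_k$ of the nodes.

A tree has Strahler number at most $k+1$ if and only if it has a path from the root such that every subtree hanging off the path has Strahler number at most $k$.
For the forward direction, take the root together with the vertices whose subtrees have Strahler number $k+1$.
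The converse follows by induction from the end of the path.
Apply this to the subtrees at the children of a root. It shows that $\mathcal A_{k+1}$ is generated, as an algebra, by the functions
\begin{equation}\label{eq:spine}
\diag(f_0)\,\mA\,\diag(f_1)\,\mA\cdots\diag(f_{m-1})\,\mA\,f_m,\qquad m\ge0,\quad f_0,\dots,f_m\in\mathcal A_k .
\end{equation}

Suppose that the states are constant on the parts of $\mathcal P_k$.
Then each $\mM$ is a sum of tensor products of constant matrices with operators $\diag(\mathbf 1_S)$ and $\diag(\mathbf 1_S)\mA\diag(\mathbf 1_{S'})$, where $S,S'\in\mathcal P_k$.
Every coordinate of $\psi(\mM)\vb$ is thus a linear combination of functions (\ref{eq:spine}).
So the next states are constant on the parts of $\mathcal P_{k+1}$.

Conversely, suppose that the state of a node determines its part in $\mathcal P_k$.
The function (\ref{eq:spine}) is channel $0$ of the equilibrium
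\[
Z^{(m)}=f_m,\qquad Z^{(s)}=\diag(f_s)\,\mA\,Z^{(s+1)}\quad(0\le s<m),
\]
which is a head of rank $m+1$.
Finitely many such functions separate the parts of $\mathcal P_{k+1}$, and one layer can compute all of them.

The features induce exactly $\mathcal P_0$, so both directions follow by induction on $k$.
\end{proof}

\end{document}
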